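# A Short Analysis of the Greedy Algorithm on k-Submodular Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-submodular function assigns a value to $k$ disjoint subsets of a ground set and has diminishing returns. Tang and Wang (ECAI 2023) studied the maximization of a non-negative monotone $k$-submodular function under a knapsack constraint. They proved a ratio of 0.328 for the algorithm that tries all size-2 solutions and greedily extends all solutions of size at most one. We give a short, self-contained proof of their theorem, consisting of one telescoping sum and one comparison of costs. The proof yields the ratio $\frac12$, which Wang (2025) obtained by a continuous argument on the multilinear extension.

The same argument gives $\frac12$ for the Greedy+Max algorithm, which makes a single greedy run. For non-negative non-monotone functions with $k\ge2$, it gives $\frac13$ for both algorithms.

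## 1 Introduction

Let $V$ be a set of $n$ items, let $[k]=\{1,\dots,k\}$, and write $(k+1)^V$ for the family of $k$-tuples of pairwise disjoint subsets of $V$. A function $f:(k+1)^V\to\mathbb R$ is *$k$-submodular* if all $\mathbf x=(X_1,\dots,X_k)$ and $\mathbf y=(Y_1,\dots,Y_k)$ in this family satisfy

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y).\tag{1.1}$$

Here the $i$-th component of $\mathbf x\sqcap\mathbf y$ is $X_i\cap Y_i$, and that of $\mathbf x\sqcup\mathbf y$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$. The function is *monotone* if $f(\mathbf x)\le f(\mathbf y)$ whenever $X_i\subseteq Y_i$ for all $i$.

These functions, named by Huber and Kolmogorov [2], model tasks in which each selected item also receives one of $k$ types. Examples are influence maximization with $k$ topics and sensor placement with $k$ kinds of sensors [4].

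In *$k$-submodular knapsack maximization* (kSKM), $f$ is non-negative, each item $a$ has a cost $c(a)$, and one maximizes $f$ subject to a total cost of at most $B$. An algorithm has approximation ratio $\alpha$ if it always returns a feasible solution worth at least $\alpha$ times the optimum.

**Our contributions.** The main theorem of Tang and Wang [7] states that the algorithm $\mathbf{Enu}_2+\mathbf{Greedy}_1$ has ratio at least 0.328 for the monotone kSKM and makes $O(n^3k^2)$ queries. We prove it for the same algorithm with $\frac12$ in place of 0.328. The constant $\frac12$ is due to Wang [9], and our contribution is the simpler proof.

The idea is to split the greedy gains into two parts. Gains on items that also lie in the optimal solution pay for giving those items the wrong type. Gains on the other items pay for the optimal items that the greedy procedure misses, except for one. That last item is paid for by the initial singleton. The proof uses only diminishing returns and monotonicity, and it relies on no earlier result.

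**Organizations.** Section 2 fixes notation. Section 3 proves an inequality between two arbitrary solutions, and Section 4 deduces the main theorem. Section 5 treats Greedy+Max and non-monotone functions. Section 6 compares the proof with earlier ones.

**Related work.** For monotone functions, greedy algorithms have ratio $\frac12$ without constraints [10] and under a total size constraint [4]. As $k$ grows, this is asymptotically the best ratio possible with polynomially many queries [3].

The kSKM was first studied by Tang, Wang and Chan [8]. Xiao *et al.* [11] obtained $\frac12(1-e^{-2})$ in the monotone case by extending all size-4 solutions. The closest work is that of Wang [9], who showed that extending all singletons gives $\frac12$ in the monotone case and $\frac13$ in the non-monotone case. Chen *et al.* [1] recently reached $\frac12$ for non-monotone functions with $k\ge2$, using a different, randomized algorithm.

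Several ingredients of our proof come from earlier work. Turning one solution into another item by item is the technique of Ward and Živný [10]. Setting aside the first rejected optimal item appears in [11], and paying for one item with the best singleton of the optimum appears in [9]. The analyses in [1, 11] also distinguish greedy items inside the optimum from those outside it. A threshold inequality similar in form to our Lemma 2 is used for streaming algorithms by Spaeh, Ene and Nguyen [5, Eq. (2)].

## 2 Preliminaries

We use the notation of [7]. A tuple $(X_1,\dots,X_k)$ is identified with the set of item-dimension pairs $S=\{(a,d):a\in X_d\}$, called a *solution*. Its set of items is $U(S)$, its size is $|U(S)|$, and its cost is $c(S)=c(U(S))$. For a function $w$ on items, such as $c$, we write $w(A)=\sum_{a\in A}w(a)$. We fix an optimal feasible solution $OPT$.

Costs are real numbers with $0<c(a)\le B$. Items costing more than $B$ can be deleted, and zero costs are covered by the remark at the end of Section 4.

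For $a\notin U(S)$, the *marginal gain* of $(a,d)$ is $\Delta_{a,d}(S)=f(S\cup\{(a,d)\})-f(S)$, and its *density* is $\Delta_{a,d}(S)/c(a)$. Applying (1.1) to $S\cup\{(a,d)\}$ and $S'$ gives diminishing returns:

$$\Delta_{a,d}(S)\ge\Delta_{a,d}(S')\qquad\text{for }S\subseteq S',\ a\notin U(S').\tag{2.1}$$

## 3 A useful lemma

Given a linear order on $V$ and a solution $G$, let $G_{<a}$ consist of the pairs of $G$ whose items precede $a$.

**Lemma 1.** *If $f$ is monotone, then for every order on $V$ and all solutions $T$ and $G$,*

$$f(T)\le f(G)+\sum_{(a,d)\in T\setminus G}\Delta_{a,d}(G_{<a}).$$

*Proof.* Start with $H=T$ and visit the items in order. At item $a$, delete from $H$ the pair of $T\setminus G$ that uses $a$, if there is one. Then insert the pair of $G\setminus T$ that uses $a$, if there is one. At the end $H=G$.

An insertion does not decrease $f(H)$. Just after a pair $(a,d)$ is deleted, we have $G_{<a}\subseteq H$ and $a\notin U(H)$. By (2.1), the value lost is $\Delta_{a,d}(H)\le\Delta_{a,d}(G_{<a})$. Summing these losses proves the lemma. □

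## 4 Algorithm and Approximation Analysis

Algorithm 2 is the algorithm of [7], with its greedy loop written separately as Algorithm 1. Ties are broken arbitrarily.

> **Algorithm 1** $\mathbf{Greedy}(Y)$
>
> 1. Set $G\leftarrow Y$. The items of $V\setminus U(Y)$ are the *candidates*.
> 2. While a candidate remains:
>    - Pick a candidate $a$ and a dimension $d$ maximizing $\Delta_{a,d}(G)/c(a)$.
>    - If $c(G)+c(a)\le B$, *accept* $a$ by adding $(a,d)$ to $G$. Otherwise *reject* $a$.
>    - Remove $a$ from the candidates.
> 3. Return $G$.

> **Algorithm 2** $\mathbf{Enu}_2+\mathbf{Greedy}_1$
>
> 1. Evaluate every feasible solution of size 2.
> 2. Compute $\mathbf{Greedy}(Y)$ for every solution $Y$ of size at most 1.
> 3. Return the best solution found in Lines 1 and 2.

Line 1 takes $O(n^2k^2)$ queries. Line 2 makes $nk+1$ greedy runs of $O(n^2k)$ queries each, so the total is $O(n^3k^2)$.

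**Theorem 1.** *For the monotone kSKM, Algorithm 2 makes $O(n^3k^2)$ queries and has approximation ratio at least $\frac12$, and in particular at least $0.328$.*

The proof has two steps.

- **Step 1.** Section 4.1 bounds $f(OPT)$ during a greedy run that has not yet rejected an optimal item.
- **Step 2.** Section 4.2 applies the bound to the run from the best singleton in $OPT$.

### 4.1 Extending $Y\subseteq OPT$ greedily

**Lemma 2.** *Let $f$ be monotone and $Y\subseteq OPT$. Let $G$ be the solution held by $\mathbf{Greedy}(Y)$ after zero or more iterations, none of which rejected an item of $U(OPT)$.*

*(a) If $U(OPT)\subseteq U(G)$, then $f(OPT)\le 2f(G)-f(Y)$.*

*(b) If $(z,d^*)\in OPT$ with $z\notin U(G)$, and $\theta$ is the density of the pair picked next, then*

$$f(OPT)\le 2f(G)-f(Y)+\Delta_{z,d^*}(G)+\theta\,\big(B-c(G)-c(z)\big).$$

*Proof.* For each accepted item $a$, let $g(a)\ge0$ be the marginal gain with which it was added. Split the accepted items into the set $C$ of those in $U(OPT)$ and the set $P$ of the others, and let $Q=U(OPT)\setminus U(G)$. Then

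$$g(C)+g(P)=f(G)-f(Y),\qquad c(Q)-c(P)=c(OPT)-c(G).\tag{4.1}$$

Order $V$ by listing first the items of $Y$, then the accepted items in order of acceptance, and then the rest. Every pair $(a,d)\in OPT\setminus G$ has $a\in C\cup Q$, since $Y\subseteq OPT\cap G$. If $a\in C$, then $a$ was added to $G_{<a}$ in its best dimension, so $\Delta_{a,d}(G_{<a})\le g(a)$. If $a\in Q$, then $G_{<a}=G$. Lemma 1 therefore gives

$$f(OPT)\le f(G)+g(C)+\sum_{(a,d)\in OPT,\ a\in Q}\Delta_{a,d}(G).\tag{4.2}$$

In case (a) the sum is empty, and the claim follows from (4.1).

In case (b), the items of $Q$ are still candidates. So there is a next pair $(b,e)$, and its density $\theta\ge0$ satisfies $\Delta_{a,d}(G)\le\theta c(a)$ for all $a\in Q$ and $d\in[k]$. Moreover, $b$ was a candidate when each $a\in P$ was picked, so by (2.1),

$$\frac{g(a)}{c(a)}\ge\frac{\Delta_{b,e}(G_{<a})}{c(b)}\ge\frac{\Delta_{b,e}(G)}{c(b)}=\theta.$$

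Hence the terms with $a\ne z$ in the sum in (4.2) total at most

$$\theta\big(c(Q)-c(z)\big)=\theta c(P)+\theta\big(c(OPT)-c(G)-c(z)\big)\le g(P)+\theta\big(B-c(G)-c(z)\big).$$

Substituting this into (4.2) and using (4.1) proves (b). □

### 4.2 Extending the best singleton in $OPT$

*Proof of Theorem 1.* If $OPT=\varnothing$, then $\mathbf{Greedy}(\varnothing)$ is optimal. Otherwise let $Y\subseteq OPT$ be a singleton of largest value. Let $G$ be the solution held by $\mathbf{Greedy}(Y)$ just before it first rejects an item of $U(OPT)$, or its final solution if that never happens. Greedy gains are non-negative, so the output of Algorithm 2 is worth at least $f(G)$.

If no item of $U(OPT)$ is rejected, Lemma 2(a) gives $f(OPT)\le2f(G)$.

Otherwise let $z$ be the first one rejected, and let $(z,d^*)\in OPT$. The rejection means that $B-c(G)-c(z)<0$. By (2.1), $f(\varnothing)\ge0$ and the choice of $Y$,

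$$\Delta_{z,d^*}(G)\le f(\{(z,d^*)\})\le f(Y).$$

So Lemma 2(b) gives $f(OPT)\le2f(G)$. □

**Remark.** Density is undefined for an item of cost zero. If such items are allowed, let Algorithm 1 pick them first, each in its best dimension. We use Lemma 2(b), here and in Section 5, only when the next item has positive cost. At that point all candidates have positive cost, and an accepted item of cost zero trivially satisfies $g(a)\ge\theta c(a)$. The proofs therefore still apply.

## 5 Extensions

**A single greedy run.** Let $G_0=\varnothing,G_1,\dots,G_n$ be the solutions held by $\mathbf{Greedy}(\varnothing)$ after $0,1,\dots,n$ iterations. The algorithm **Greedy+Max** returns the best feasible solution of the form $G_t$ or $G_t\cup\{(a,d)\}$ with $a\notin U(G_t)$. It makes $O(n^2k)$ queries.

Yaroslavtsev, Zhou and Avdiukhin [12] introduced this algorithm and proved the ratio $\frac12$ for monotone functions with $k=1$. Tang *et al.* [6] proved $\frac13$ for the monotone kSKM. We know of no earlier proof of the following bound for general $k$.

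**Proposition 1.** *For the monotone kSKM, Greedy+Max has approximation ratio at least $\frac12$.*

*Proof.* Call an index $t$ *blocked* if some $z\in U(OPT)\setminus U(G_t)$ has $c(G_t)+c(z)>B$. An item of $U(OPT)$ can be rejected in iteration $t+1$ only if $t$ is blocked. So if no index is blocked, Lemma 2(a) gives $f(OPT)\le2f(G_n)$.

Otherwise let $t$ be the first blocked index, witnessed by $z$, and let $(z,d^*)\in OPT$. Then $t\ge1$, and no item of $U(OPT)$ is rejected in the first $t$ iterations. Put $G=G_{t-1}$. Since $t-1$ is not blocked, $G\cup\{(z,d^*)\}$ is feasible and iteration $t$ accepts a pair. Its density $\theta$ satisfies

$$\theta\big(B-c(G)-c(z)\big)\le\theta\big(c(G_t)-c(G)\big)=f(G_t)-f(G).$$

Lemma 2(b) with $Y=\varnothing$ now yields

$$f(OPT)\le f\big(G\cup\{(z,d^*)\}\big)+f(G_t).$$

Greedy+Max considers both solutions on the right. □

**Non-monotone functions.** For Algorithm 2, the next bound is due to Wang [9]. It implies the ratio 0.249 stated in [7].

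**Proposition 2.** *Let $k\ge2$ and let $f$ be non-negative and $k$-submodular, but not necessarily monotone. Then Algorithm 2 and Greedy+Max both have approximation ratio at least $\frac13$.*

*Proof.* For $d\ne d'$ and $a\notin U(S)$, applying (1.1) to $S\cup\{(a,d)\}$ and $S\cup\{(a,d')\}$ gives $\Delta_{a,d}(S)+\Delta_{a,d'}(S)\ge0$. Thus every pair picked by Algorithm 1 still has non-negative gain.

The only other use of monotonicity was for the insertions in Lemma 1. In the setting of Lemma 2, each insertion adds a pair $(a,d)$ with $a\in C\cup P$ to a solution $H\supseteq G_{<a}$. For any $d'\ne d$, the value lost is

$$-\Delta_{a,d}(H)\le\Delta_{a,d'}(H)\le\Delta_{a,d'}(G_{<a})\le g(a).$$

These losses total at most $f(G)-f(Y)\le f(G)$. Hence both parts of Lemma 2 hold with an extra $f(G)$ on the right. In the proofs of Theorem 1 and Proposition 1, the solution to which Lemma 2 is applied is worth no more than the output. So $f(OPT)$ is at most three times the value of the output. □

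## 6 Discussions

The analysis of Tang and Wang [7] starts by bounding the optimum by $2f(G)$ plus the marginal gains of the missing items. With $Y=\varnothing$ and $f(\varnothing)=0$, this corresponds to replacing $g(C)$ in (4.2) by $g(C)+g(P)$. Their proof then needs a subdivision of costs into units, Wolsey's exponential inequality, three cases involving two expensive items, and a numerically tuned parameter. Keeping $g(P)$ to pay for the missing items removes all of these steps. As in [9], the size-2 enumeration plays no role in the guarantee.

Wang's proof [9] moves continuously from the optimum to the greedy solution. It uses first- and second-order properties of the $k$-multilinear extension, compares derivatives along three fractional paths, and integrates. A further lemma handles solutions of unequal cost. The paths serve to exchange optimal cost for greedy cost at equal rates. Lemma 2 needs no such synchronization: the single number $\theta$ separates the densities in $P$ from those in $Q$, so it is enough to compare total costs.

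Finally, Tang and Wang [7] point out a gap in [8], which arises because the greedy procedure may pick the rejected item in a dimension other than its dimension in $OPT$. This does not affect our proof. The picked dimension serves only to define $\theta$, and the gain charged to $f(Y)$ is that of the pair $(z,d^*)\in OPT$.
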